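# Descent flows for non-differentiable functions and a characterization of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the sum of a locally Lipschitz function and a convex, proper, lower semicontinuous function on a real Banach space. Given a strip between two levels on which the slope of $f$ is bounded away from zero, we construct a continuous flow on the whole space that never increases $f$ and decreases it at a uniform rate on the strip. The domain of $f$ may have empty interior. The resulting deformations can be chosen locally Lipschitz for every such $f$ if and only if the space is isomorphic to a Hilbert space. Necessity holds already for functions with compact sublevel sets. As an application, interiority and reflexivity assumptions are removed from two theorems of Candito, Livrea and Motreanu on bounded Palais–Smale sequences.

*Keywords:* Non-smooth functions; Deformation; Pseudo-gradient flow; Hilbert spaces; Bounded Palais–Smale sequences

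## 1. Introduction

For a $C^1$ functional on any Banach space, the deformations needed in minimax theory come from the flow of a locally Lipschitz vector field. They are therefore homeomorphisms of the whole space, they are locally Lipschitz, and they never increase the functional. Chang [1] carried this method over to locally Lipschitz functionals. Variational inequalities lead to the larger class described by

**(H)** $f=\Phi+\psi$ on a real Banach space $X$, where $\Phi:X\to\mathbf R$ is locally Lipschitz and $\psi:X\to\mathbf R\cup\{+\infty\}$ is convex, proper and lower semicontinuous.

The deformations in use for this class are weaker. Szulkin's [2, Proposition 2.3], constructed for $\Phi\in C^1$, is defined near a given compact set, acts for a short time, and may increase $f$ at low points. See [3] for locally Lipschitz $\Phi$ and [4,5] for recent refinements. The metric theory of [6] deforms the epigraph of $f$. Subgradient semiflows in Hilbert spaces [7] need more regularity of $\Phi$ and are in general not invertible.

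Homeomorphisms of $X$ were obtained by Marano and Motreanu [8] and by Candito, Livrea and Motreanu [9] under an interiority assumption. Set
$$D_\psi=\{\psi<+\infty\},\qquad F^r_{a,\varepsilon}=\{x\in X:\|x\|\le r+1,\ |f(x)-a|\le\varepsilon\}.$$
In [9, Lemma 2.1], $X$ is reflexive, the infimum of the slope of $f$ on $F^r_{a,\varepsilon}$ exceeds $2\varepsilon$, and
$$F^r_{a,\varepsilon}\subseteq\operatorname{int}D_\psi. \tag{1}$$
The conclusion is a homeomorphism $\chi$ of $X$ such that

- (a₋) $\chi(x)=x$ if $f(x)\le a-2\varepsilon$;
- (a₊) $\chi(x)=x$ if $f(x)\ge a+2\varepsilon$;
- (b) $f\circ\chi\le f$;
- (c) $f(\chi(x))\le a-\varepsilon$ if $\|x\|\le r$ and $f(x)\le a+\varepsilon$.

Condition (1) excludes, for instance, the Dirichlet integral on $L^2$, whose domain has no interior. This paper asks what remains of the lemma without (1), and whether the answer depends on $X$.

We prove that only (a₊) is lost: in every Banach space, the slope condition alone gives a flow whose time-one map satisfies (a₋), (b) and (c). The regularity of this map does depend on the space. It can be chosen locally Lipschitz for all $f$ satisfying (H) and the slope condition exactly when $X$ is isomorphic to a Hilbert space. Thus the classical Lipschitz pseudo-gradient method extends to the whole class (H) on $L^2(0,1)$, and on no other $L^p(0,1)$.

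The closest result in Banach space theory is due to Hájek and Medina [10, Theorem 6.1], who use the Lindenstrauss–Tzafriri theorem [11] to show that $X$ is isomorphic to a Hilbert space if all its compact convex subsets are Lipschitz retracts. A map satisfying (a₋) and (c) need not be a retraction, because there is a gap between the level it fixes and the level it reaches. We show that the obstruction survives any such gap, which strengthens their theorem (Remark 4.1).

The flow is constructed in Section 2. Sections 3 and 4 prove the two halves of the characterization, which is stated as Theorem 4.3. Section 5 returns to the parametric setting of [9].

## 2. A flow in an arbitrary Banach space

Let $f$ satisfy (H). Clarke's derivative $\Phi^0(x;z)$ is upper semicontinuous in $(x,z)$ and sublinear in $z$. Moreover, $|\Phi^0(x;z)|\le L\|z\|$ if $\Phi$ is $L$-Lipschitz near $x$. For $x\in X$ and $v\in D_\psi$ put
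$$\Delta(x,v)=\Phi^0(x;v-x)+\psi(v)-\psi(x)\in[-\infty,+\infty[ .$$
The function $\Delta(\cdot,v)$ is upper semicontinuous on $X$, and
$$\Delta(x,x+s(v-x))\le s\Delta(x,v)\qquad(x,v\in D_\psi,\ 0<s\le1). \tag{2}$$
The *slope* of $f$ is
$$m(x)=\inf\{s\ge0:\Delta(x,v)\ge-s\|v-x\|\ \ \forall v\in D_\psi\},$$
with $\inf\emptyset=+\infty$. The sum rule for the convex function $v\mapsto\Phi^0(x;v-x)+s\|v-x\|+\psi(v)$ gives
$$m(x)=\inf\{\|x^*+z^*\|:x^*\in\partial\Phi(x),\ z^*\in\partial\psi(x)\},$$
which is the quantity used in [9]. The critical set $K=\{m=0\}=\bigcap_{v\in D_\psi}\{\Delta(\cdot,v)\ge0\}$ is closed.

We write $D^+$ for the upper right Dini derivative and use the following fact.

**(D)** If $g:[t_0,t_1]\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous and $D^+g\le-c$ at every point of $[t_0,t_1[$ where $g$ is finite, then $g(t_1)\le g(t_0)-c(t_1-t_0)$.

Indeed, if $g(t_0)$ is finite and $c'<c$, the set $\{t:g(t)\le g(t_0)-c'(t-t_0)\}$ is closed, and its maximum cannot be smaller than $t_1$.

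**Lemma 2.1.** *Let $u\in C^1([t_0,t_1],X)$ satisfy $y:=u(t_0)\in D_\psi$ and*
$$u'(t)=\sum_{i=1}^q c_i(t)\,(p_i(t)-u(t)),$$
*where $c_i\ge0$ and $p_i$ are continuous and $\psi(p_i(t))\le\beta_i$ for real constants $\beta_i$. Then*
$$D^+(f\circ u)(t_0)\le\sum_{i=1}^q c_i(t_0)\big[\Phi^0(y;p_i(t_0)-y)+\beta_i-\psi(y)\big].$$

**Proof.** Put $A(t)=\sum_i\int_{t_0}^tc_i$ and $\mu_i(t)=\int_{t_0}^te^{A(s)-A(t)}c_i(s)\,ds$, so that $\sum_i\mu_i=1-e^{-A}$. By variation of constants,
$$u(t)=\Big(1-\sum_i\mu_i(t)\Big)y+\sum_i\mu_i(t)\bar p_i(t),$$
where $\bar p_i(t)$ is a weighted mean of $p_i$ and so belongs to the closed convex set $\{\psi\le\beta_i\}$. Hence
$$\psi(u(t))-\psi(y)\le\sum_i\mu_i(t)(\beta_i-\psi(y)).$$
Here $\mu_i(t)/(t-t_0)\to c_i(t_0)$ as $t\downarrow t_0$. It remains to use $D^+(\Phi\circ u)(t_0)\le\Phi^0(y;u'(t_0))$ and sublinearity. $\square$

Fix a closed set $S\subseteq X$, real numbers $a\le b$ and $\sigma>0$, and suppose that
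$$m>\sigma\quad\text{on}\quad F:=\{x\in S:a\le f(x)\le b\}. \tag{3}$$
The difficulty is that $F$ need not be closed, and its closure may contain critical points. Lower semicontinuity gives only
$$f(x)<a\qquad\forall x\in\overline F\setminus F. \tag{4}$$
As in [2], we move toward suitably chosen points of $D_\psi$. The new step is to choose the speeds so that the critical points in $\overline F$ are never reached in finite time, while the rate of descent on $F$ stays uniform.

**Theorem 2.2.** *Assume (H) and (3), and let $O\supseteq F$ be open. There is a continuous field $V:X\to X$, with $\|V\|\le1$ and $V=0$ outside $O$, such that the problem $u'=V(u)$, $u(0)=x$ has a unique solution $\eta(\cdot,x)$ on $\mathbf R$ for every $x\in X$. The flow $\eta$ is continuous on $\mathbf R\times X$, so each $\eta(t,\cdot)$ is a homeomorphism of $X$. Moreover:*

- *(η₁) $t\mapsto f(\eta(t,x))$ is non-increasing;*
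- *(η₂) $f(\eta(t,x))\le f(x)-\sigma t$ whenever $t\geq0$ and $\eta([0,t],x)\subseteq F$.*

**Proof.** The set $Z=\overline F\setminus(O\setminus K)$ is closed and disjoint from $F$. Put $d_Z(x)=\min\{1,\operatorname{dist}(x,Z)\}$, with $d_Z=1$ if $Z=\emptyset$. For $x\notin Z$ define
$$\omega(x)=\begin{cases}\min\{1,\ d_Z(x)+\sigma/m(x)\}&\text{if }x\in F,\\ d_Z(x)&\text{otherwise.}\end{cases}$$

*Step 1: local fields.* For each $x\notin Z$ we find $k_x\ge0$, $v_x\in D_\psi$ and an open ball $B_x$, centered at $x$ and of radius at most $d_Z(x)/2$, with the following properties. Either $k_x=0$ or $B_x\subseteq O$, and for all $y\in B_x$,
$$k_x\|v_x-y\|\le\omega(x), \tag{5}$$
$$k_x\Delta(y,v_x)\le0\ \text{ if }y\in D_\psi,\qquad k_x\Delta(y,v_x)\le-\sigma\ \text{ if }y\in F. \tag{6}$$
There are three cases.

(α) $x\notin\overline F$. Take $k_x=0$, any $v_x\in D_\psi$, and $B_x$ disjoint from $\overline F$.

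(β) $x\in F$. Choose $s$ with $\sigma/m(x)<s<\omega(x)$, and then $v_x$ with $\Delta(x,v_x)<-(\sigma/s)\|v_x-x\|$. Set $k_x=s/\|v_x-x\|$. At $y=x$ we have $k_x\|v_x-y\|<\omega(x)$ and $k_x\Delta(y,v_x)<-\sigma$. Both inequalities persist on a small ball contained in $O$.

(γ) $x\in\overline F\setminus F$. Since $x\notin Z$, we have $x\in O\setminus K$. In view of (4), set $k_x=2\sigma/(a-f(x))$. There is $v_x$ with $\Delta(x,v_x)<0$, and by (2) we may require $k_x\|v_x-x\|<\omega(x)$. On a small ball contained in $O$ we then have (5), $\Delta(y,v_x)<0$, and
$$\Phi^0(y;v_x-y)+\psi(v_x)-\psi(x)<0,\qquad\Phi(y)-\Phi(x)\le\frac{a-f(x)}2 .$$
If $y$ also belongs to $F$, the last inequality gives $\psi(y)-\psi(x)\ge(a-f(x))/2$. Therefore
$$k_x\Delta(y,v_x)<-k_x(\psi(y)-\psi(x))\le-\sigma .$$

*Step 2: the global field.* Take a locally finite, locally Lipschitz partition of unity $\{\theta_i\}$ on $X\setminus Z$ with $\{\theta_i>0\}\subseteq B_{x_i}$. Define
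$$V(y)=\sum_i\theta_i(y)\,k_{x_i}(v_{x_i}-y)\quad(y\notin Z),\qquad V=0\ \text{ on }Z .$$
Then $V$ is locally Lipschitz on $X\setminus Z$, vanishes outside $O$, and satisfies $\|V\|\le1$. We claim that for each $z\in Z$ there is $C_z$ such that
$$\|V(y)\|\le C_z\|y-z\|\qquad\forall y\in X. \tag{7}$$

By (4), $f(z)<a$. Let $L$ be a Lipschitz constant of $\Phi$ near $z$. For $x\in F$ close to $z$,
$$m(x)\|x-z\|\ge-\Delta(x,z)\ge a-f(z)-2L\|x-z\|\ge\frac{a-f(z)}2 .$$
Since also $d_Z(x)\le\|x-z\|$ and $\omega\le1$, there is $C$ with $\omega(x)\le C\|x-z\|$ for all $x\notin Z$. If $y\in B_x$, then $\|x-y\|\le\|x-z\|/2$, so $\|x-z\|\le2\|y-z\|$. Now (5) gives (7). In particular, $V$ is continuous on $X$.

*Step 3: the flow.* By (7) and Gronwall's inequality, every solution of $u'=V(u)$ satisfies
$$e^{-C_z|t|}\|u(0)-z\|\le\|u(t)-z\|\le e^{C_z|t|}\|u(0)-z\|\qquad\forall z\in Z. \tag{8}$$
Thus solutions starting in $Z$ are constant. Solutions starting outside $Z$ stay outside $Z$, so they are unique as well.

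If a maximal solution in $X\setminus Z$ had a finite end time, it would have a limit there, because $\|V\|\le1$. By (8) this limit is not in $Z$, so the solution could be continued. Hence $\eta$ is defined on $\mathbf R\times X$. It is continuous on $\mathbf R\times(X\setminus Z)$ by the usual theory, and at the points of $\mathbf R\times Z$ by (8).

*Step 4: descent.* There is nothing to prove for $x\in Z$. Let $x\notin Z$, $u=\eta(\cdot,x)$ and $y=u(t_0)\in D_\psi$. By local finiteness, Lemma 2.1 applies with $p_i\equiv v_{x_i}$ and $\beta_i=\psi(v_{x_i})$. It yields
$$D^+(f\circ u)(t_0)\le\sum_i\theta_i(y)k_{x_i}\Delta(y,v_{x_i}).$$
By (6), the sum is non-positive, and it is at most $-\sigma$ if $y\in F$. Since $f\circ u$ is lower semicontinuous, (D) gives (η₁) and (η₂). $\square$

**Corollary 2.3.** *Assume (H), and let $a\in\mathbf R$ and $\varepsilon,r>0$ satisfy*
$$m>2\varepsilon\quad\text{on }F^r_{a,\varepsilon}. \tag{9}$$
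*Then some homeomorphism $\chi$ of $X$ has properties (a₋), (b) and (c). If (1) holds, one can also require (a₊).*

**Proof.** Apply Theorem 2.2 with $F=F^r_{a,\varepsilon}$, $\sigma=2\varepsilon$ and $O=\{f>a-2\varepsilon\}$, and put $\chi=\eta(1,\cdot)$. Properties (a₋) and (b) are immediate. If (c) failed at $x$, then (η₁) and $\|V\|\le1$ would give $\eta([0,1],x)\subseteq F$. By (η₂), $f(\chi(x))\le f(x)-2\varepsilon\le a-\varepsilon$, a contradiction.

Under (1), use instead $O=\{x\in\operatorname{int}D_\psi:|f(x)-a|<2\varepsilon\}$. This set is open because $\psi$ is continuous on $\operatorname{int}D_\psi$. $\square$

**Remark 2.1.** Property (a₊) cannot be kept in general. A continuous map satisfying it fixes $X\setminus D_\psi$, hence also the closure $X\setminus\operatorname{int}D_\psi$. If it satisfies (c) too, every $x$ with $\|x\|\le r$ and $a-\varepsilon<f(x)\le a+\varepsilon$ must lie in $\operatorname{int}D_\psi$.

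The non-critical interval theorem also takes its classical form, in the norm topology.

**Corollary 2.4.** *Assume (H), $a<b$, and $m>\sigma>0$ on $\{a<f\le b\}$. Then there is a strong deformation retraction of $\{f\le b\}$ onto $\{f\le a\}$ along which $f$ is non-increasing.*

**Proof.** Put $b_n=a+2^{-n}(b-a)$. For $n=0,1,\dots$ in turn, follow for time $(b_n-b_{n+1})/\sigma$ the flow associated with $F=\{b_{n+1}\le f\le b_n\}$ and $O=\{f>a\}$. This flow fixes $\{f\le a\}$ and carries $\{f\le b_n\}$ into $\{f\le b_{n+1}\}$. The concatenation is continuous and $1$-Lipschitz in time, so it extends continuously to the final time $(b-a)/\sigma$. Lower semicontinuity completes the proof. $\square$

## 3. Main result for Hilbert spaces

If $F$ is closed, then $Z=\emptyset$ and the field above is locally Lipschitz. In a Hilbert space, nearest point projections give this regularity without closedness.

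**Theorem 3.1.** *Let $X$ be isomorphic to a Hilbert space. Assume (H) and (3), let $a'<a$, and let $O_1\supseteq\overline F$ be open. Then the conclusions of Theorem 2.2 hold for $O=O_1\cap\{f>a'\}$ with a locally Lipschitz field $V$, and hence with a locally Lipschitz flow.*

**Proof.** Using an equivalent Hilbert norm, we find $\kappa\ge1$ such that every nonempty closed convex set $C$ admits a Lipschitz map $P:X\to C$ with
$$\|Py-y\|\le\kappa\operatorname{dist}(y,C).$$

We assign a ball $B_x$ and a field $V_x$ to every $x\in X$. If $x\notin\overline F$ or $x\in F$, take $V_x(y)=k_x(v_x-y)$ from cases (α) and (β) above, with $\omega(x)$ replaced by $1$.

Let $x\in\overline F\setminus F$. By (4), $a_x:=\max\{a',f(x)\}<a$. Set
$$\gamma=\frac{a-a_x}4,\qquad\beta=a_x+2\gamma-\Phi(x),\qquad k=\frac{2\sigma}\gamma,\qquad C=\{\psi\le\beta\}.$$
Then $\psi(x)\le\beta-2\gamma$, so $x\in C$. With $P$ associated with $C$, define
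$$V_x(y)=k(Py-y).$$
Choose $B_x\subseteq O_1$ of radius $\rho$ so that $\Phi$ is $L$-Lipschitz on $B_x$, $\kappa L\rho\le\gamma$ and $\kappa k\rho\le1$. For $y\in B_x$ we have $\|V_x(y)\|\le1$ and $|\Phi(y)-\Phi(x)|\le\gamma$. Consequently,
$$f(y)\le a'\ \Rightarrow\ \psi(y)\le\beta-\gamma,\qquad y\in F\ \Rightarrow\ \psi(y)\ge\beta+\gamma. \tag{10}$$
In particular, $V_x=0$ on $B_x\setminus O$.

If $y\in B_x$ and $\beta\le\psi(y)<+\infty$, convexity on the segment $[x,y]$ gives
$$\operatorname{dist}(y,C)\le\frac{\psi(y)-\beta}{\psi(y)-\psi(x)}\|y-x\|\le\frac\rho{2\gamma}(\psi(y)-\beta).$$
Hence $\Phi^0(y;Py-y)\le(\psi(y)-\beta)/2$, and
$$k\big[\Phi^0(y;Py-y)+\beta-\psi(y)\big]\le-\frac\sigma\gamma(\psi(y)-\beta). \tag{11}$$

Now put $V=\sum_i\theta_iV_{x_i}$, where $\{\theta_i\}$ is a locally finite, locally Lipschitz partition of unity on $X$ with $\{\theta_i>0\}\subseteq B_{x_i}$. This field is locally Lipschitz, has norm at most $1$, and vanishes outside $O$.

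Let $u$ be a trajectory and $y=u(t_0)\in D_\psi$. Apply Lemma 2.1, treating the affine terms as before and taking $p_i=P_i\circ u$, with the level $\beta_i$, for the projection terms. We obtain $D^+(f\circ u)(t_0)<+\infty$, whence
$$\limsup_{t\downarrow t_0}\psi(u(t))\le\psi(y).$$
So the projection terms with $\beta_i>\psi(y)$ vanish along $u$ on a right neighborhood of $t_0$.

Discard those terms and apply Lemma 2.1 again. By (6) and (11), $D^+(f\circ u)(t_0)\le0$. If $y\in F$, then (10) shows that no term with $\theta_i(y)>0$ was discarded, and each contributes at most $-\sigma\theta_i(y)$. In this case $D^+(f\circ u)(t_0)\le-\sigma$. Fact (D) concludes the proof. $\square$

The next example shows that Lipschitz regularity cannot be improved to $C^1$, even in the plane and under (1).

**Example 3.1.** On Euclidean $\mathbf R^2$ let $f=\psi$, where $\psi(s,t)=s^2/t$ for $t>0$, $\psi(0,0)=0$, and $\psi=+\infty$ elsewhere. Take $a=3$, $\varepsilon=1$ and $r=1/2$. Then (1) holds, and on $F^r_{a,\varepsilon}$,
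$$m\ge|\partial_sf|=2\sqrt{f/t}\ge4/\sqrt3>2 .$$
Suppose that $\chi$ is $C^1$ near the origin and satisfies (a₋). It fixes $\{t\ge s^2\}$, so $D\chi(0,0)=I$. Comparison with the fixed point $(s,s^2)$ gives
$$\chi(s,s^2/4)=(s,s^2/4)+o(s^2).$$
Thus $f(\chi(s,s^2/4))\to4$ as $s\to0$, and (c) fails.

Here $F^r_{a,\varepsilon}$ is not closed. The proof of [9, Lemma 2.1] takes this set to be closed; Corollary 2.3 establishes that lemma in the remaining case as well.

## 4. Main result for non-Hilbertian spaces

We use three classical results; see [12] for the first and [13] for the others.

- A Banach space whose finite-dimensional subspaces have uniformly bounded Banach–Mazur distance to Euclidean spaces is isomorphic to a Hilbert space.
- (Dvoretzky) Every infinite-dimensional Banach space contains, for each $n$, a subspace at distance at most $2$ from $\ell_2^n$.
- (Mazur) If $Y\subseteq X$ is finite-dimensional and $\epsilon>0$, there is a closed subspace $X'$ of finite codimension with $\|y\|\le(1+\epsilon)\|y+x'\|$ for all $y\in Y$, $x'\in X'$.

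Two ideas below are borrowed. Coupling a subspace with a Euclidean one of the same dimension comes from the proof of the Lindenstrauss–Tzafriri theorem [11,13]. Linearizing a Lipschitz map by averaging goes back to Lindenstrauss [14]. In our situation averaging does not yield a projection: it controls only the diagonal entries of a matrix. The next lemma provides a basis in which this is enough. We denote by $|\cdot|$ and $|\cdot|_\infty$ the Euclidean and maximum norms on $\mathbf R^n$.

**Lemma 4.1.** *Let $E$ be an $n$-dimensional normed space at Banach–Mazur distance $d$ from $\ell_2^n$. There are an isomorphism $U:\ell_2^n\to E$, with $\|U\|=1$ and $\|U^{-1}\|=d$, and numbers $\nu_i\ge0$ of sum $1$, such that $\tau(M):=\sum_i\nu_iM_{ii}$ satisfies*
$$|\tau(M)|\le\|UM\|_{\ell_2^n\to E},\qquad|\tau(M)|\le\frac1d\|MU^{-1}\|_{E\to\ell_2^n} \tag{12}$$
*for every $n\times n$ matrix $M$.*

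**Proof.** For a linear map $T:E\to E$, let $\gamma_2(T)$ be the infimum of $\|A\|\|B\|$ over all factorizations $T=AB$ through a Hilbert space. This is a norm [15, Chapter 2], and $\gamma_2(I_E)=d$. Choose $U$ with $\|U\|=1$ and $\|U^{-1}\|=d$. By the Hahn–Banach theorem there is a matrix $R$ with
$$\operatorname{tr}R=1,\qquad d\,|\operatorname{tr}(RM)|\le\gamma_2(UMU^{-1})\quad\forall M .$$
The factorizations $(UM)U^{-1}$ and $U(MU^{-1})$ give (12) with $\operatorname{tr}(RM)$ in place of $\tau(M)$.

In particular $|\operatorname{tr}(RM)|\le\|M\|$, so the sum of the singular values of $R$ is at most $1=\operatorname{tr}R$. The singular value decomposition then shows that $R$ is symmetric and positive semidefinite. Write $R=\Omega\operatorname{diag}(\nu_i)\Omega^{-1}$ with $\Omega$ orthogonal, and replace $U$ by $U\Omega$. $\square$

**Proposition 4.2.** *Suppose that $X$ is not isomorphic to a Hilbert space. There are an even, convex, lower semicontinuous function $\psi:X\to[0,+\infty]$ and a countable compact set $N$ such that:*

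1. *$D_\psi$ lies in a compact subset of $\{\|x\|\le1/8\}$, and $0\in N\subseteq\{\psi=0\}$;*
2. *whenever $0\le\alpha<\beta<+\infty$ and $\rho>0$, no Lipschitz map*
$$\chi:\{x:\psi(x)\le\beta,\ \|x\|\le\rho\}\to\{\psi\le\alpha\}$$
*fixes all the points of $N$ in its domain.*

**Proof.** *Step 1: construction.* No closed subspace of finite codimension in $X$ is isomorphic to a Hilbert space. The three results above therefore allow us to choose finite-dimensional subspaces $E_1,H_1,E_2,H_2,\dots$ successively, so that
$$\dim E_j=\dim H_j=n_j,\qquad d_j:=d(E_j,\ell_2^{n_j})\ge j,\qquad d(H_j,\ell_2^{n_j})\le2 .$$
Each is chosen in the Mazur subspace associated with the sum of its predecessors, with the product of the factors $1+\epsilon$ at most $2$. These spaces then form a Schauder decomposition of their closed span $X_0$, with coordinate projections of norm at most $4$.

Take $U_j$ and $\tau_j$ from Lemma 4.1 for $E_j$, and isomorphisms $J_j:\ell_2^{n_j}\to H_j$ with $\|J_j\|\le1$, $\|J_j^{-1}\|\le2$. Every $x\in X_0$ has the expansion $x=\sum_j(U_j\xi_j(x)+J_j\zeta_j(x))$, where $\xi_j,\zeta_j$ are linear and
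$$\|U_j\xi_j(x)\|\le4\|x\|,\qquad|\xi_j(x)|\le4d_j\|x\|,\qquad|\zeta_j(x)|\le8\|x\|. \tag{13}$$
The set
$$T=\{x\in X_0:|\xi_j(x)|,|\zeta_j(x)|\le2^{-j-4}\ \ \forall j\ge1\}$$
is compact, convex and symmetric, and it lies in $\{\|x\|\le1/8\}$. Put
$$\pi_j=\xi_j+\sqrt{d_j}\,\zeta_j,\qquad l_j=\frac{4^{-j-2}}{\sqrt{n_j}},\qquad\delta_j=\frac{l_j}{d_j^2\sqrt{n_j}},$$
and define
$$\psi(x)=\sup_j\frac{|\pi_j(x)|_\infty}{\delta_j}\quad(x\in T),\qquad\psi=+\infty\ \text{ outside }T .$$

Consider the linear maps
$$w_j(y,z)=U_j(y+z)-d_j^{-1/2}J_jy\qquad(y,z\in\mathbf R^{n_j}).$$
They satisfy $\pi_j(w_j(y,z))=z$ and $\|w_j(y,z)\|\le2|y|+|z|$. If $|y|_\infty,|z|_\infty\le l_j$, then $w_j(y,z)\in T$ and $\psi(w_j(y,z))=|z|_\infty/\delta_j$. Finally, let
$$N_j=\{w_j(y,0):y\in\delta_j\mathbf Z^{n_j},\ |y|_\infty\le l_j\},\qquad N=\bigcup_jN_j .$$
The sets $N_j$ are finite, contain $0$, and shrink to $0$. Hence $N$ is countable and compact, and assertion 1 holds.

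*Step 2: averaging.* Suppose that a map $\chi$ as in assertion 2 exists. Let $L$ be a Lipschitz constant of $g(x)=x-\chi(x)$, which takes values in $X_0$. For large $j$ we have $\beta\delta_j\le l_j$, and $w_j$ maps the box
$$Q=[-l_j,l_j]^{n_j}\times[-\beta\delta_j,\beta\delta_j]^{n_j}$$
into the domain of $\chi$. Fix such a $j$, drop it from the notation, and set $G=g\circ w$ on $Q$.

The maps $\xi\circ G$ and $\zeta\circ G$ are Lipschitz between finite-dimensional spaces, so they are differentiable almost everywhere. Let $A_1,A_2,A_3$ be the averages over $Q$ of the matrices
$$D_z(\xi\circ G),\qquad D_z(\zeta\circ G),\qquad D_y(\xi\circ G),$$
respectively.

Since $\psi\circ\chi\le\alpha$, we have $|\pi(G(y,z))-z|_\infty\le\alpha\delta$. Integration in $z_i$ over an interval of length $2\beta\delta$ shows that each diagonal entry of $A_1+\sqrt d\,A_2$ is at least $1-\alpha/\beta$. Thus
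$$\tau(A_1)+\sqrt d\,\tau(A_2)\ge1-\alpha/\beta. \tag{14}$$

Next, $w(0,h)=Uh$, so (13) gives $|A_2h|\le8L\|Uh\|$. By the second inequality in (12),
$$|\tau(A_2)|\le8L/d. \tag{15}$$
Likewise $w(-h,h)=d^{-1/2}Jh$, so $\|U(A_1-A_3)h\|\le4Ld^{-1/2}|h|$. By the first inequality in (12),
$$|\tau(A_1-A_3)|\le4L/\sqrt d. \tag{16}$$

Every point of $w(Q)$ is within $(2+\beta)\delta\sqrt n$ of $N_j$, where $g$ vanishes. By (13),
$$|\xi\circ G|\le4dL(2+\beta)\delta\sqrt n=4L(2+\beta)\,l/d\quad\text{on }Q .$$
Integration in $y_i$ over an interval of length $2l$ bounds each diagonal entry of $A_3$, and gives
$$|\tau(A_3)|\le4L(2+\beta)/d. \tag{17}$$

Combining (14)–(17), we obtain
$$1-\frac\alpha\beta\le\frac{12L}{\sqrt{d_j}}+\frac{4L(2+\beta)}{d_j}$$
for all large $j$. This is impossible, since $d_j\to\infty$. $\square$

We can now state the characterization. Its last condition requires no point to be fixed.

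**Theorem 4.3.** *For a real Banach space $X$ the following are equivalent.*

- *(j₁) $X$ is isomorphic to a Hilbert space.*
- *(j₂) Whenever $f,a,\varepsilon,r$ satisfy (H) and (9), there is a bounded, locally Lipschitz field on $X$ whose flow satisfies (η₁) and whose time-one map satisfies (a₋), (b), (c).*
- *(j₃) Whenever $f,a,\varepsilon,r$ satisfy (H) and (9) and $f$ has compact sublevel sets, some locally Lipschitz map $\chi:X\to X$ satisfies (a₋) and (c).*
- *(j₄) For all data as in (j₃), there is a continuous map $\eta:[0,1]\times X\to X$, with $\eta(0,x)=x$ and $f(\eta(t,x))\le f(x)$, such that $\chi=\eta(1,\cdot)$ is locally Lipschitz and satisfies (c).*

**Proof.** For (j₁)⇒(j₂), repeat the proof of Corollary 2.3 using Theorem 3.1 with $O_1=X$ and $a'=a-2\varepsilon$. Clearly (j₂) implies (j₃) and (j₄).

Suppose that (j₁) fails. With $\psi$ and $N$ from Proposition 4.2, set
$$f=\operatorname{dist}(\cdot,N)+\psi,\qquad a=2,\qquad\varepsilon=r=1 .$$
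Then $f$ has compact sublevel sets and $\{f\le0\}=N$. If $x\in F^1_{2,1}$, then $\operatorname{dist}(x,N)\le\|x\|\le1/8$, so $\psi(x)\ge7/8$. Therefore
$$m(x)\ge\frac{-\Delta(x,0)}{\|x\|}\ge\frac{\psi(x)-\|x\|}{\|x\|}\ge6,$$
and (9) holds.

A map $\chi$ as in (j₃) fixes $N$. So does a map as in (j₄): for $x\in N$ the path $\eta(\cdot,x)$ stays in the countable set $N$, and is therefore constant. In both cases (c) gives
$$\chi(\{\psi\le2\})\subseteq\{f\le1\}\subseteq\{\psi\le1\}.$$
By Proposition 4.2, $\chi$ is not Lipschitz on any neighborhood of $0$. Hence both (j₃) and (j₄) fail. $\square$

**Remark 4.1.** Every Banach space not isomorphic to a Hilbert space contains a compact, convex, symmetric set $C$ with the following property: *whenever $0<s\le t<1$, no Lipschitz map $C\to tC$ is the identity on $sC$.*

Indeed, take $C=\{\psi\le1\}$ in Proposition 4.2. Then $tC\subseteq\{\psi\le t\}$. Moreover $2^jN_j\subseteq C$, so all points of $N$ close enough to $0$ belong to $sC$, and assertion 2 applies. The case $s=t$ recovers the nontrivial implication in [10, Theorem 6.1].

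## 5. An application to bounded Palais–Smale sequences

Let $X$ be any real Banach space and $\Lambda$ an interval. Suppose that $f(\cdot,\lambda)=\Phi(\cdot,\lambda)+\psi$ satisfies (H) for each $\lambda\in\Lambda$, and denote its slope by $m_\lambda$. Put
$$c_\lambda=\inf_{\gamma\in\Gamma}\sup_{t\in[0,1]}f(\gamma(t),\lambda)$$
in one of two settings:

- (MP) $\Gamma$ consists of the continuous paths joining two given points $v_0,v_1\in D_\psi$, and $c_\lambda>\max_if(v_i,\lambda)$ for all $\lambda$;
- (I) $\Gamma$ consists of the constant paths, and $c_\lambda>-\infty$ for all $\lambda$.

Let $D$ be the set of $\lambda\in\Lambda$ with $\lambda>\inf\Lambda$ at which
$$M(\lambda):=\liminf_{\mu\uparrow\lambda}\frac{c_\mu-c_\lambda}{\lambda-\mu}<+\infty .$$
It has full measure in $\Lambda$ by the Denjoy–Young–Saks theorem [9, Lemmas 3.1 and 4.1]. We keep the following hypothesis of [9], which originates in [16].

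**(i₂)** For every $\lambda\in D$ there is $k>0$ with this property. Suppose that $x_n\in X$, $\lambda_n\uparrow\lambda$, the sequences $-f(x_n,\lambda)$ and $f(x_n,\lambda_n)$ are bounded above, and
$$\limsup_n\frac{\Phi(x_n,\lambda_n)-\Phi(x_n,\lambda)}{\lambda-\lambda_n}\le M(\lambda)+1 .$$
Then $\|x_n\|\le k$ for large $n$, and $\liminf_n[\Phi(x_n,\lambda)-\Phi(x_n,\lambda_n)]\le0$.

**Theorem 5.1.** *Assume (i₂) and either (MP) or (I). For every $\lambda\in D$ there is a bounded sequence $\{u_n\}$ with $f(u_n,\lambda)\to c_\lambda$ and $m_\lambda(u_n)\to0$.*

**Proof.** We follow the argument of [9], using Corollary 2.3. If no such sequence exists, then $f(\cdot,\lambda)$ satisfies (9) with $a=c_\lambda$, $r=k$ and every sufficiently small $\varepsilon>0$. In case (MP), take $\varepsilon$ so small that also $f(v_i,\lambda)\le c_\lambda-2\varepsilon$. The map $\chi$ of Corollary 2.3 then satisfies $\chi\circ\gamma\in\Gamma$ for all $\gamma\in\Gamma$.

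Choose $\lambda_n\uparrow\lambda$ realizing $M(\lambda)$, and put $h_n=(\lambda-\lambda_n)/2$. Note that $\limsup_nc_{\lambda_n}\le c_\lambda$. Take $\gamma_n\in\Gamma$ on which $f(\cdot,\lambda_n)<c_{\lambda_n}+h_n$. Since $\chi\circ\gamma_n\in\Gamma$, some point $x_n$ of $\gamma_n$ satisfies
$$c_\lambda-h_n<f(\chi(x_n),\lambda)\le f(x_n,\lambda),\qquad f(x_n,\lambda_n)<c_{\lambda_n}+h_n .$$
These inequalities verify the premises of (i₂). Hence $\|x_n\|\le k$ for large $n$, and $\liminf_nf(x_n,\lambda)\le c_\lambda$. By (c), $c_\lambda-h_n<c_\lambda-\varepsilon$ for infinitely many $n$, a contradiction. $\square$

**Remark 5.1.** This removes reflexivity and the interiority hypotheses (i₃), (i₃′) from [9, Theorems 3.3 and 4.3]. Related results are known for continuous functionals [17] and for families $\lambda\Psi-\Phi$ with $\Psi$ convex, non-negative and lower semicontinuous and $\Phi\in C^1$ [5].
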